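# Speed Limit and Hardness of the Optimal Penalty Measure for Simple Gradient Penalty $\mu$-Wasserstein GAN

Claude

*Autonomous unpublished manuscript*

## Abstract

The simple gradient penalty $\mu$-Wasserstein GAN (SGP $\mu$-WGAN) is locally stable for a wide class of penalty measures $\mu$. Kim, Park, and Hwang, who proved this, proposed using spectral theory to find the measure that converges fastest. In this study, we determine how much can be gained in this way and how hard the gain is to obtain. No penalty measure gives a local rate above $\sigma_k\cot(k\pi/4n)$, where $\sigma_1\le\dots\le\sigma_n$ are the nonzero singular values of the generator–discriminator coupling. This bound is sharp for every $k$ and $n$. For a freely moving generator, it implies that penalizing the data is within a factor $4\sqrt2\,n/\pi$ of optimal. Our main result is that approximating the optimum within a factor $cn/\log n$ is NP-hard, even for a Dirac GAN with a quadratic discriminator. A subexponential algorithm shows that the logarithm cannot be removed from this statement unless the exponential time hypothesis fails.

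## 1 Introduction

Generative adversarial networks (GANs) [8] are trained by gradient updates of two competing players, and these updates may circle an equilibrium without approaching it. The Wasserstein GAN (WGAN) [1] shares this difficulty. The usual remedy is to penalize the discriminator's gradient on interpolated points [10], on real samples, or on generated samples [14].

The effect of a penalty can be read from the Jacobian at the equilibrium [14, 15]. By this method, Kim, Park, and Hwang [12] proved local stability for general penalty measures, and they tested unusual choices such as interpolation with a fixed anchor point. They left open the choice of the measure with the best convergence speed. For general min-max games, Wang and Chizat [17] later showed that low-rank curvature generically gives convergence, and they computed the rate when the curvature is weak.

The question is closely related to the optimal damping of oscillators. Freitas and Lancaster [7] studied the best decay rate when the damping matrix can be chosen freely, and Cox et al. [5] minimized the average energy over positive definite damping matrices. Parametrized families of damping matrices are usually treated numerically [13], and the hardness of selecting a limited number of damper positions is discussed in [18]. Several stabilization problems are known to be NP-hard [3]. In our setting, there is no limit on the number of positions and every candidate is already stable.

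The constant $\cot(\pi/4n)$ appears in the work of Davies and Simon [6]. They proved that an $n\times n$ matrix with $Z+Z^*\succeq0$ has an eigenvalue of modulus at most $\cot(\pi/4n)$ times its smallest singular value. This is the closest precedent for our speed limit, and their extremal matrix is a component of our reduction.

The contributions of this study are the following.

- We bound the local rate of every SGP $\mu$-WGAN, for all penalty measures and discriminators of any size. The bound is sharp at every singular value, and the anchor measure of [12] approaches it.
- We show that, for a freely moving generator, the data measure loses a factor of at most $4\sqrt2\,n/\pi$. The constant is asymptotically sharp.
- We prove that approximating the optimum within a factor $cn/\log n$ is NP-hard, and we give an algorithm showing that this order is the threshold for NP-hardness. If the generator is constrained, even exponential factors are NP-hard.

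## 2 Preliminaries

We first collect the notation and the results that we quote. We then define the rate of a penalty measure.

### 2.1 Notations and Preliminaries Regarding Spectra and Complexity

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\mathbf 1$ for the vector of ones. Scalars added to matrices are multiples of $I$. Constants in $O(\cdot)$ are absolute.

For an invertible real $n\times n$ matrix $R$, $K=RR^T$, and a real symmetric $C\succeq0$, let
$$r(R,C)=\min\{-\operatorname{Re}s:\ \det(s^2+sC+K)=0\}.$$
This is continuous in $C$, and for a direct sum it is the minimum over the blocks. The sum of $-1/s$ over the $2n$ roots is $\operatorname{tr}(K^{-1}C)$. Hence
$$r(R,C)\operatorname{tr}(K^{-1}C)\le 2n.\tag{1}$$

We use the following results.

- **Schottky's theorem** [4]. There is an absolute constant $c_S$ with the following property. If $g$ is analytic in a disc, omits $0$ and $1$, and has modulus at most $1$ at the center, then $|g|\le c_S$ on the closed concentric disc of half the radius.
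- **Tovey's theorem** [16]. Satisfiability is NP-complete for formulas with two or three literals per clause and at most three occurrences of each variable.
- **The ellipsoid method** [9]. An efficiently computable convex function can be minimized to additive error $\eta$ over a convex body with an efficient membership test and known inner and outer balls. The time is polynomial in the input length and $\log(1/\eta)$.

### 2.2 Problem Setting as a Dynamic System

Let $D(x;\psi)$ be the discriminator, $p_d$ the data distribution, and $p_\theta$ the generated distribution. With penalty measure $\mu$ and weight $\rho>0$, the SGP $\mu$-WGAN system is
$$\dot\psi=\mathbb E_{p_d}[\nabla_\psi D]-\mathbb E_{p_\theta}[\nabla_\psi D]-\frac\rho2\nabla_\psi\mathbb E_\mu\|\nabla_xD\|^2,\qquad \dot\theta=\nabla_\theta\mathbb E_{p_\theta}[D].$$
Under the assumptions of [12], its Jacobian at the equilibrium is
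$$J=\begin{bmatrix}-C&-R\\R^T&0\end{bmatrix},\qquad C=\rho Q_\mu,\qquad Q_\mu=\mathbb E_{\mu^*}[\nabla_{\psi x}^TD\,\nabla_{\psi x}D].\tag{2}$$
Here $\mu^*$ is the penalty measure at the equilibrium. The coupling $R=\nabla_\theta\mathbb E_{p_\theta}[\nabla_\psi D]$ does not depend on the penalty. Let $n$ be its rank and $\sigma_1\le\dots\le\sigma_n$ its nonzero singular values.

**Definition 1.** The *rate* $\alpha(\mu,\rho)$ is the minimum of $-\operatorname{Re}\lambda$ over the nonzero eigenvalues $\lambda$ of $J$. The *optimal rate* is $\alpha^*=\sup_{\mu,\rho}\alpha(\mu,\rho)$.

## 3 Toy Examples

Our examples are multivariate versions of the Dirac GAN of [14].

**Definition 2 (Quadratic Dirac GAN).** The sample space is $\mathbb R^n\times\mathbb R^d$, and
$$p_d=\delta_{(0,0)},\qquad p_\theta=\delta_{(\theta,0)},\qquad D((x,y);\psi)=\psi^T\big(Rx+q(y)\big).$$
The matrix $R$ is invertible, and the $n$ components of $q$ are quadratic forms.

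For a nonzero finite measure $\mu$ with finite second moments, the system is exactly linear, with
$$C=tK+\rho\int q'(y)q'(y)^T\,d\mu,\qquad t=\rho\int d\mu>0.\tag{3}$$
Thus $C\succ0$, the origin is the only equilibrium, and $D(\cdot\,;0)=0$. Every such measure therefore satisfies Assumptions 1–4 and 6 of [12], and its rate is $r(R,C)$.

The anchor measure $\mu_{g,anc}$ of [12] is the law of $\xi\mathcal A+(1-\xi)x_g$, where $\xi\sim U(0,1)$ and $x_g\sim p_\theta$. For the anchor $\mathcal A=(0,\sqrt{3/\rho}\,y)$, we obtain
$$C=\rho K+q'(y)q'(y)^T\longrightarrow q'(y)q'(y)^T\qquad(\rho\to0).\tag{4}$$
The first example shows that a distant anchor with a small weight can be very effective.

**Lemma 1.** *For all $1\le k\le n$, there is a quadratic Dirac GAN with $\sigma_1=\dots=\sigma_k=1$ and $\sigma_n\ge\cot(k\pi/4n)$ in which the rates of suitable anchor measures tend to $\cot(k\pi/4n)$.*

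The second example shows that such an acceleration can require the weight $t$ in (3) to be exponentially small. Let $Z_\ell$ be the $\ell\times\ell$ matrix of [6], with $1$ on the diagonal, $2$ above it, and $0$ below it. Note that $Z_\ell+Z_\ell^T=2\,\mathbf 1\mathbf 1^T$.

**Lemma 2.** *Let $Z=Z_\ell$. Then $r(Z^T,Z+Z^T)=1$. For all $w\ge0$ and $t>0$, the rate $r=r\big(Z^T,\ tZ^TZ+w(Z+Z^T)\big)$ satisfies*
$$t\,r\,e^{r\ell/20}\le100\,c_S.$$

The third example behaves as a logical OR. An oscillator is weakly coupled to two or three others, and it loses energy through a neighbor only if that neighbor's damping is neither too weak nor too strong. For $j\in\{2,3\}$ and $\varepsilon=\ell^{-2}$, put
$$R_j=\ell^4\begin{bmatrix}1&\varepsilon\mathbf 1^T\\0&2I_j\end{bmatrix}.$$

**Lemma 3.** *There are absolute constants $\ell_0$ and $c_1$ with the following property. Let $\ell\ge\ell_0$, $0\le t\le\ell^{-9}$, and $d_1,\dots,d_j\ge0$, and let*
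$$r=r\big(R_j,\ tR_jR_j^T+\ell^4\operatorname{diag}(0,d_1,\dots,d_j)\big).$$

*(a) If no $d_\nu$ lies in $(1/\ell,\ell)$, then $r\le c_1/\ell$.*

*(b) If every $d_\nu$ lies in $\{\ell^{-2},1,\ell^2\}$ and at least one equals $1$, then $r\ge1/6$.*

## 4 Main Theorems

Section 4.1 gives the assumptions, and Section 4.2 states the theorems with sketches of their proofs. Complete proofs are in the appendices.

### 4.1 Assumptions

The first assumption is the only consequence of the hypotheses of [12] that we need.

**Assumption 1.** For every penalty measure considered, the Jacobian has the form (2), with $R\ne0$.

The second assumption says that the generator can move the samples in every direction that the discriminator detects at the data.

**Assumption 2.** $Q_{p_d}$ is a positive multiple of $RR^T$.

Quadratic Dirac GANs satisfy both. Assumption 2 also holds, for any discriminator, when $p_d$ is uniform on $N$ points and $\theta$ lists the positions of $N$ generated points. In that case $Q_{p_d}=NRR^T$.

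### 4.2 Speed Limit and Hardness Theorems

**Theorem 1.** *Under Assumption 1,*
$$\alpha^*\le\sigma_k\cot\frac{k\pi}{4n}\qquad(1\le k\le n).$$
*For each $k$ and $n$, equality holds for some quadratic Dirac GAN.*

The number of discriminator parameters does not appear in this bound. The proof first shows that the surplus parameters produce real eigenvalues that can be set aside. It then estimates the argument of the characteristic polynomial at $i\sigma_k$ in two ways.

**Theorem 2.** *Under Assumptions 1 and 2, the best rate of the data measure is*
$$\alpha_d:=\sup_\rho\alpha(p_d,\rho)=(2\sigma_1^{-2}-\sigma_n^{-2})^{-1/2}.$$
*Consequently,*
$$\alpha^*/\alpha_d\le\sqrt2\cot(\pi/4n)<4\sqrt2\,n/\pi.$$
*For every $n$, some quadratic Dirac GAN has $\alpha^*/\alpha_d\ge\sqrt{2\cot^2(\pi/4n)-1}$.*

The data measure can therefore be slower than the optimum by a factor of order $n$. Our main theorem shows that, unless P = NP, no efficient rule improves this guarantee by more than a logarithmic factor. The input consists of the rational coefficients of $R$ and $q$.

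**Theorem 3.** *(a) There is an absolute constant $c_2$ such that it is NP-hard to distinguish quadratic Dirac GANs with $\alpha^*\ge1/6$ from those with*
$$\alpha^*\le c_2\frac{\log n}{n}.$$
*This holds with half-integer coefficients of size $O(n^4)$. In the first case, an anchor measure achieves a rate above $1/7$.*

*(b) Suppose that $q$ may also contain linear terms, so that Assumption 2 can fail. Then, for every fixed $b$, it is NP-hard to approximate $\alpha^*$ within a factor $2^{n^b}$.*

The reduction has three steps. First, each Boolean variable is represented by a second moment of $\mu$. Next, each clause is represented by a block from Lemma 3. Finally, we add the block from Lemma 2. Without this block, the term $tK$ would damp every clause regardless of the assignment.

The logarithm in part (a) is necessary.

**Theorem 4.** *Given a quadratic Dirac GAN of input length $L$ and an integer $1\le\beta\le n/6$, one can find $\mu$ and $\rho$ with*
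$$\alpha(\mu,\rho)\ge\frac{\beta}{4n}\,\alpha^*$$
*in deterministic time $\exp(e^{O(\beta)})\operatorname{poly}(L)$.*

Taking $\beta$ to be a small multiple of $\log\log n$ gives a polynomial-time approximation within $O(n/\log\log n)$. Taking $\beta=\lceil\eta\log n\rceil$ gives the factor $O(n/(\eta\log n))$ in time $\exp(n^{O(\eta)})\operatorname{poly}(L)$. For bounded $n$, Theorem 2 applies instead.

Now suppose that a polynomial reduction from satisfiability produced a gap whose ratio to $n/\log n$ tends to infinity. Formulas of length $N$ could then be decided in time $\exp(O(N^\eta))$ for every $\eta>0$, contradicting the exponential time hypothesis.

## 5 Comparison of Penalty Measures

The five measures tested in [12] can be compared exactly on the example of Lemma 1 with $k=1$. The data and sample measures, the interpolation measure $\mu_{GP}$, and the midpoint measure $\mu_{mid}$ all equal $p_d$ at the equilibrium. Theorems 1 and 2 therefore give Table 1.

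**Table 1.** Supremum of the rate over the weight and, where applicable, the anchor.

| Penalty measure | Rate | As $n\to\infty$ |
|---|---|---|
| $p_d,\ p_g,\ \mu_{GP},\ \mu_{mid}$ | $(2-\sigma_n^{-2})^{-1/2}$ | $\to1/\sqrt2$ |
| $\mu_{g,anc}$ | $\cot(\pi/4n)$ | $\sim4n/\pi$ |
| Arbitrary | $\cot(\pi/4n)$ | $\sim4n/\pi$ |

Measures covered by the same stability theorem can thus differ greatly in speed. By Theorem 3, however, even choosing a good anchor is NP-hard.

## 6 Conclusion

In this study, we found a sharp limit on the speed obtainable by choosing the penalty measure of an SGP $\mu$-WGAN. For a freely moving generator, the largest possible gain over the data measure is asymptotic to $4\sqrt2\,n/\pi$. For quadratic Dirac GANs, the threshold for NP-hardness of approximating the optimum has order $n/\log n$, assuming the exponential time hypothesis.

These are worst-case results about asymptotic rates in continuous time, so they leave room for good rules for particular architectures. The best factor achievable in polynomial time, between $n/\log n$ and $n/\log\log n$, also remains open.

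## Appendix A: Proofs of the Lemmas on the Toy Examples

**Proof of Lemma 1.** Put $\gamma=k\pi/4n$. We construct a real triangular matrix $Z$ with diagonal $\cot\gamma$ such that $Z+Z^T\succeq0$, and such that $Z^TZ-I\succeq0$ has nullity $k$. The induction is modeled on the construction of a symmetric matrix with prescribed diagonal and spectrum [11].

Let $\mathcal S$ be the convex set of matrices $S=S_1+iS_2$ with real symmetric $S_1,S_2\succeq0$ and $S_1+S_2\succ0$. A real congruence brings $S$ to $\operatorname{diag}(e^{i\varphi_j})$, with $\varphi_j\in[0,\pi/2]$. These angles are determined by the eigenvalues of $(S_1+S_2)^{-1}S_2$. Their sum $\varphi(S)$ is therefore invariant under real congruence and is a continuous branch of $\arg\det S$.

Let $S'$ be the Schur complement of the entry $S_{11}$. Each value $v^*S'v$ equals $w^*Sw$ for some extension $w$ of $v$, so $S'$ belongs to the same class in dimension $n-1$. Moreover,
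$$\varphi(S)=\arg S_{11}+\varphi(S'),$$
because both sides are continuous branches of $\arg\det S$ that agree at $I$.

Take $S=\operatorname{diag}(iI_k,I_{n-k})$, whose angles have average $2\gamma$. By the intermediate value theorem, some real $v$ has $\arg(v^TSv)=2\gamma$. Use $v$ as the first basis vector. The angles of the Schur complement again have average $2\gamma$, so the step can be repeated. We obtain a real invertible $Y$ such that all pivots of $Y^TSY$ have argument $2\gamma$.

It follows that $Y^TSY=M^TM$, where $M=M_1+iM_2$ is upper triangular and its diagonal entries have argument $\gamma$. Set $Z=M_1M_2^{-1}$ and $W=YM_2^{-1}$. Then $Z$ is triangular with diagonal $\cot\gamma$, and
$$W^TSW=(Z+i)^T(Z+i)=Z^TZ-I+i(Z+Z^T).$$
Comparing real and imaginary parts gives the required properties.

Write $Z+Z^T=\sum_{j=1}^k a_ja_j^T$, and take $R=Z^T$ and $q(y)=\frac12\sum_ja_jy_j^2$. Then $\sigma_1=\dots=\sigma_k=1$ and $\sigma_n\ge(\det Z)^{1/n}=\cot\gamma$. For $y=\mathbf 1$, the limit in (4) is $Z+Z^T$. Since
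$$s^2+s(Z+Z^T)+Z^TZ=(s+Z^T)(s+Z),\tag{5}$$
the limiting rate is $\cot\gamma$. ∎

**Proof of Lemma 2.** The first statement follows from (5). For the second, we may assume $r>0$. The product of the roots is $\det Z^TZ=1$, so $r\le1$. By (1), $rt\le2$.

Since $Z+Z^T$ has rank one, $\det(\zeta^2+c\zeta(Z+Z^T)+Z^TZ)$ is affine in $c$. Evaluating it at $c=\pm1$ by (5) shows that it equals
$$\tfrac12(1+c)(1+\zeta)^{2\ell}+\tfrac12(1-c)(1-\zeta)^{2\ell}.\tag{6}$$

Put $a=r/20$ and consider the disc $|s-ia|<a$. It contains no characteristic root, and on it $|s|<1/10$ and $|ts|<1/5$. Let $u=\sqrt{1+ts}$ be the principal root and let $\zeta=s/u$. Then
$$\operatorname{Re}u>0,\qquad\operatorname{Im}u>0,\qquad|1/u-1|\le1/8,\qquad|\zeta|<1.$$
The characteristic polynomial is $u^{2\ell}$ times (6) with $c=w/u$. Hence the analytic function
$$g(s)=\frac{w-u}{w+u}\left(\frac{1-\zeta}{1+\zeta}\right)^{2\ell}$$
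omits $1$. It also omits $0$, since $u$ is not real. At the center we have $\operatorname{Re}\zeta>0$, so $|g(ia)|\le1$. Schottky's theorem gives $|g(s_1)|\le c_S$ at $s_1=ia-a/2$.

At $s_1$, we have $\operatorname{Re}\zeta\le-a/2+|s_1|/8\le-a/3$ and $|\zeta|^2\le2a^2$. Thus $|1+\zeta|\le1$, and
$$\left|\frac{1-\zeta}{1+\zeta}\right|^2=1-\frac{4\operatorname{Re}\zeta}{|1+\zeta|^2}\ge1+\frac{4a}3\ge e^a.$$
Let $\phi=\arg u$. Since $|w-u|\ge\max(w,|u|)\sin\phi$,
$$\left|\frac{w-u}{w+u}\right|\ge\frac{\sin\phi}2\ge\frac{\sin2\phi}4=\frac{ta}{4|1+ts_1|}\ge\frac{ta}5.$$
Therefore $ta\,e^{a\ell}\le5c_S$, which is the claim. ∎

**Proof of Lemma 3.** Put $s=\ell^4z$, $\tau=t\ell^4\le\ell^{-5}$, and $\kappa=1+\tau z$. After division by $\ell^8$, the matrix polynomial is
$$\begin{bmatrix}z^2+\kappa(1+j\varepsilon^2)&2\varepsilon\kappa\mathbf 1^T\\2\varepsilon\kappa\mathbf 1&\operatorname{diag}(P_\nu)\end{bmatrix},\qquad P_\nu=z^2+(d_\nu+4\tau)z+4.$$
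Where no $P_\nu$ vanishes, its determinant is $(z^2+1+g(z))\prod_\nu P_\nu$, with
$$g(z)=\tau z+\kappa\varepsilon^2\sum_\nu\left(1-\frac{4\kappa}{P_\nu}\right).$$

On $|z-i|\le1/10$, we have $\operatorname{Im}(P_\nu/z)=(1-4/|z|^2)\operatorname{Im}z\le-2$. Hence $|P_\nu|\ge1$ and $g=O(\varepsilon^2)$ there, uniformly in the $d_\nu$. For large $\ell$, Rouché's theorem gives exactly one root $z_+$ in this disc, and $z_+-i=O(\varepsilon^2)$. Cauchy's estimate for $g'$ then yields
$$z_+=i-\frac{g(i)}{2i}+O(\varepsilon^4).$$
Also, $\operatorname{Im}g(i)=\tau+\varepsilon^2\sum_\nu4d_\nu/(9+d_\nu^2)+O(\varepsilon^4)$. Since $\ell^4\varepsilon^2=1$, we obtain
$$-\ell^4\operatorname{Re}z_+=\sum_\nu\frac{2d_\nu}{9+d_\nu^2}+O(1/\ell).\tag{7}$$
In case (a), the right side is $O(1/\ell)$, which proves (a).

In case (b), the right side of (7) is at least $1/5-O(1/\ell)\ge1/6$. It remains to show that any root $z$ with $\operatorname{Re}z\ge-\varepsilon^2$ is $z_+$ or its conjugate. Such a root lies in the numerical range of $\ell^{-4}J$. Thus $\operatorname{Re}z\le0$ and $|\operatorname{Im}z|\le\ell^{-4}\|R_j\|\le3$.

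We claim that $|P_\nu(z)|\ge\varepsilon/2$. Write $d'=d_\nu+4\tau$. There are two cases.

- If $\varepsilon\le d'\le2$, both zeros of $P_\nu$ are at distance at least $\varepsilon/2-\varepsilon^2$ from $z$. One of them is at distance at least $\sqrt3$, which gives the claim.
- If $1/\varepsilon\le d'\le2/\varepsilon$, the zeros are real numbers $-x_1,-x_2$, with $x_1x_2=4$ and $x_1,x_2\ge4/d'\ge2\varepsilon$. Hence $|P_\nu(z)|\ge x_1x_2/4=1$.

Consequently $z^2+1=-g(z)=O(\varepsilon)$. For large $\ell$, the root $z$ lies within $1/10$ of $i$ or $-i$, as required. ∎

## Appendix B: Proof of the Speed Limit

**Proof of Theorem 1.** The kernel of $J$ is $(\ker C\cap\ker R^T)\oplus\ker R$, and this is also the kernel of $J^T$. After removing it, $J$ is invertible and $R$ is an $m\times n$ matrix of full column rank. By continuity of eigenvalues, it suffices to treat $C\succ0$. We may also assume that $\alpha=\alpha(\mu,\rho)>0$.

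Choose orthonormal coordinates in which $R^T=[\Sigma\ \ 0]$, where $\Sigma=\operatorname{diag}(\sigma_j)$, and partition $C$ accordingly. Two Schur complements give
$$\det(s-J)=\det(s+C_{22})\det\big(s^2+s\Gamma(s)+\Sigma^2\big),\qquad\Gamma(s)=C_{11}-C_{12}(s+C_{22})^{-1}C_{21}.\tag{8}$$
Let $b_1\ge\dots\ge b_{m-n}>0$ be the eigenvalues of $C_{22}$.

*Step 1: the surplus eigenvalues.* For $x>0$, let $h_1(x)\ge\dots\ge h_m(x)$ be the eigenvalues of
$$H(x)=C-x-RR^T/x.$$
The compression of $H(x)$ to $\ker R^T$ is $C_{22}-x$, so $h_j(b_j)\ge0$. Since $h_j(x)\to-\infty$ as $x\to\infty$, there is $x_j\ge b_j$ with $h_j(x_j)=0$.

Each nonzero $\psi\in\ker H(x)$ gives an eigenvector $(\psi,-R^T\psi/x)$ of $J$ with eigenvalue $-x$. Hence $-x_1,\dots,-x_{m-n}$ are eigenvalues of $J$, counted with multiplicity. Denote the remaining eigenvalues by $\lambda_1,\dots,\lambda_{2n}$. This list is closed under conjugation.

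*Step 2: an upper bound for the argument.* Put $F(\omega)=\Sigma^2-\omega^2+i\omega\Gamma(i\omega)$. Let $\phi(\omega)$ be the continuous argument of $\det F(\omega)$ with $\phi(0)=0$. By (8), for $\omega>0$,
$$\phi(\omega)=\sum_{j=1}^{2n}\arg(i\omega-\lambda_j)+\sum_{j=1}^{m-n}\left(\arctan\frac\omega{x_j}-\arctan\frac\omega{b_j}\right).$$
The second sum is nonpositive. A conjugate pair $-a\pm ib$ contributes
$$\int_{b-\omega}^{b+\omega}\frac{a\,dx}{a^2+x^2}\le2\arctan\frac\omega a$$
to the first sum, and a real eigenvalue $-a$ contributes $\arctan(\omega/a)$. Since $a\ge\alpha$,
$$\phi(\omega)\le2n\arctan(\omega/\alpha).\tag{9}$$

*Step 3: a lower bound for the argument.* Write $F=F_1+iF_2$, with $F_1$ and $F_2$ real and symmetric. For $\omega>0$,
$$F_1=\Sigma^2-\omega^2-\omega^2C_{12}(C_{22}^2+\omega^2)^{-1}C_{21}\preceq\Sigma^2-\omega^2,$$
$$F_2=\omega\big(C_{11}-C_{12}C_{22}(C_{22}^2+\omega^2)^{-1}C_{21}\big)\succeq\omega\big(C_{11}-C_{12}C_{22}^{-1}C_{21}\big)\succ0.$$
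Let $f_j(\omega)$ be the eigenvalues of $F_2^{-1/2}F_1F_2^{-1/2}$. Then $\det F=\det F_2\prod_j(f_j+i)$, and every $f_j\to+\infty$ as $\omega\downarrow0$. Therefore
$$\phi(\omega)=\sum_j\arg(f_j+i),$$
with each term in $(0,\pi)$.

At $\omega=\sigma_k$, the matrix $F_1$ has at least $k$ nonpositive eigenvalues. By Sylvester's law of inertia, at least $k$ of the $f_j$ are nonpositive. Thus $\phi(\sigma_k)\ge k\pi/2$. Together with (9), this gives $\alpha\le\sigma_k\cot(k\pi/4n)$. Lemma 1 gives the cases of equality. ∎

**Proof of Theorem 2.** For the data measure, $C=tRR^T$ with $t>0$ arbitrary. The nonzero eigenvalues are the roots of $s^2+t\sigma_j^2s+\sigma_j^2$ for $1\le j\le n$. Both roots have real part at most $-a<0$ exactly when
$$t\sigma_j^2\ge2a\qquad\text{and}\qquad a^2-ta\sigma_j^2+\sigma_j^2\ge0.$$
These conditions hold for every $j$ exactly when $2a/\sigma_1^2\le t\le1/a+a/\sigma_n^2$. This proves the formula for $\alpha_d$, and in particular $\alpha_d\ge\sigma_1/\sqrt2$. The bounds on $\alpha^*/\alpha_d$ follow from Theorem 1 and Lemma 1 with $k=1$. ∎

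## Appendix C: Proof of the Main Hardness Theorem

**Proof of Theorem 3(a).** Take a formula as in Tovey's theorem. Let $\ell$ be the larger of $\lceil\ell_0\rceil$ and four times the number of clauses. Define
$$R=Z_\ell^T\oplus\bigoplus_{\text{clauses }c}R_{j(c)},$$
where $j(c)$ is the number of literals in $c$. Then $\ell\le n\le2\ell$. In each clause block, the coordinates after the first correspond to the literals.

The vector $y$ consists of a scalar $y_0$ and a vector $y_v\in\mathbb R^4$ for each variable $v$. We use the components of the Hopf map,
$$h_1(a)=\tfrac12(a_1^2+a_2^2-a_3^2-a_4^2),\qquad h_2(a)=a_1a_3+a_2a_4,\qquad h_3(a)=a_1a_4-a_2a_3.$$
Their gradients are mutually orthogonal, and each has length $\|a\|$. Define the components of $q$ as follows.

- Each of the first $\ell$ components is $y_0^2/2$.
- The first component of each clause block is $0$.
- The component for the $p$-th occurrence of $v$ is $\ell h_p(y_v)$ if that occurrence is positive, and $h_p(y_v)$ if it is negated.

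Consider any $\mu$ and $\rho$, and put
$$w_0=\frac\rho2\int y_0^2\,d\mu,\qquad w_v=\rho\int\|y_v\|^2\,d\mu.$$
By the orthogonality of the gradients, the matrix (3) is block diagonal. Its first block is that of Lemma 2 with $w=w_0$. The others are those of Lemma 3, with the same $t$ and
$$d_\nu=\begin{cases}w_v/\ell^2&\text{for the literal }v,\\ w_v/\ell^4&\text{for the literal }\neg v.\end{cases}$$

*Satisfiable formulas.* Fix a satisfying assignment. Choose $y$ with $y_0^2=2$, with $\|y_v\|^2=\ell^2$ for true variables, and with $\|y_v\|^2=\ell^4$ for false variables. Use the anchor measure in (4).

Then $w_0=1$. Every true literal has $d_\nu=1$, and every false literal has $d_\nu=\ell^{\pm2}$. As $\rho\to0$, the rate of the first block tends to $1$ by Lemma 2. Each clause block has rate at least $1/6$ by Lemma 3(b). The anchor measure therefore has rate at least $1/6$ for small $\rho$.

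*Unsatisfiable formulas.* Given any $\mu$ and $\rho$, declare $v$ true exactly when $w_v\le\ell^3$. Some clause is violated. Its positive literals have $d_\nu>\ell$, and its negated literals have $d_\nu\le1/\ell$.

If $t\le\ell^{-9}$, Lemma 3(a) gives $\alpha(\mu,\rho)\le c_1/\ell$. If $t>\ell^{-9}$, let $r$ be the rate of the first block. By Lemma 2, either $r\le1/\ell$ or
$$e^{r\ell/20}\le100\,c_S\,\ell^{10}.$$
In every case $\alpha(\mu,\rho)=O(\log\ell/\ell)=O(\log n/n)$, uniformly in $\mu$ and $\rho$. This proves (a).

The same argument shows that any penalty with a rate above this bound encodes a satisfying assignment in its second moments. Finding an approximately optimal measure is therefore also NP-hard. ∎

**Proof of Theorem 3(b).** Replace the block $Z_\ell^T$ by the $1\times1$ matrix $[1]$, and let the corresponding component of $q$ be $\ell^5y_0$. This block has characteristic polynomial
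$$s^2+t(1+\ell^{10})s+1.$$

For a satisfiable formula, use the same anchor construction with $t=\rho=\ell^{-10}$. The new block has rate at least $1/2$, so $\alpha^*\ge1/6$ by Lemma 3(b).

For an unsatisfiable formula, the case $t\le\ell^{-9}$ is unchanged. If $t>\ell^{-9}$, inequality (1) bounds the rate of the new block by $2/\ell$. Hence $\alpha^*\le\max(c_1,2)/\ell$.

The dimension $n$ no longer depends on $\ell$. We may take $b$ to be an integer and choose $\ell$ to be a sufficiently large constant multiple of $2^{n^b}$. All coefficients then have polynomial bit length. ∎

## Appendix D: The Approximation Algorithm

Put $A=(R^TR)^{-1}$ and $X=R^{-1}CR^{-T}$. The characteristic roots are the zeros of $\det(I+sX+s^2A)$, and we call $r(R,C)$ the rate of $X$. The following lemma complements Lemma 2. It shows that a limited acceleration survives errors whose size does not depend on the dimension.

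**Lemma 4.** *Suppose that $X\succeq0$ has rate at least $n$. Let $1\le\beta\le n/6$ and $0<t\le e^{-50\beta}$. If $X'\succeq0$ and $\|X'-X\|\le t^2$, then $X'+tI$ has rate at least $\beta$.*

**Proof.** Let $J$ be the Jacobian for $X$, and let $B=\operatorname{diag}(C^{1/2},0)$. Then $\operatorname{Re}\langle Jz,z\rangle=-\|Bz\|^2$.

*Step 1: resolvent bounds.* Let $\operatorname{Re}\zeta=-3\beta$, and put
$$T=(J+\bar\zeta)(J-\zeta)^{-1}=I-6\beta(J-\zeta)^{-1}.$$
We have $\|(J+\bar\zeta)z\|^2-\|(J-\zeta)z\|^2=12\beta\|Bz\|^2\ge0$. All singular values of $T$ are therefore at least $1$, so
$$\|T\|\le|\det T|\le\left(\frac{n+3\beta}{n-3\beta}\right)^{2n}\le\Lambda:=e^{18\beta}.$$
By the maximum principle, $\|(\zeta-J)^{-1}\|\le\Lambda$ throughout $\operatorname{Re}\zeta\ge-3\beta$.

For such $\zeta$ and $w=(\bar\zeta-J^T)^{-1}x$,
$$\|Bw\|^2=\operatorname{Re}\langle x,w\rangle-\operatorname{Re}\zeta\,\|w\|^2\le4\beta\Lambda^2\|x\|^2.$$
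Hence $\|(\zeta-J)^{-1}B\|\le2\sqrt\beta\,\Lambda$.

*Step 2: the location of a slow root.* Suppose that
$$\big(I+s(X'+t)+s^2A\big)v=0,\qquad\|v\|=1,\qquad\operatorname{Re}s>-\beta.$$
Then $1+xs+as^2=0$, where $x=v^*(X'+t)v\ge t$ and $a=v^*Av>0$. If $s$ is real, it lies in $(-\beta,0)$. Otherwise, $-\operatorname{Re}s/|s|^2=x/2$. In both cases, $t|s|^2\le2\beta$.

Put $u=\sqrt{1+ts}$, $\kappa=1-1/u$, and $\zeta=s/u$. Then
$$|\kappa|\le|ts|\le\sqrt{2\beta t}\le\tfrac15,\qquad\operatorname{Re}\zeta\ge-\beta-t|s|^2\ge-3\beta.$$
Dividing the root equation by $u^2$ gives $\big(I+(\zeta/u)X'+\zeta^2A\big)v=0$.

*Step 3: a contradiction.* Let $E=X'-X$ and
$$z=\big(\zeta R^{-T}v,\ v+(\zeta/u)Ev\big).$$
Then $\|z\|\ge1/2$. Substitution gives
$$(\zeta-J)z=\kappa B^2z+e,\qquad e=\big(0,(\zeta^2/u)Ev\big),$$
where $\|e\|\le4\beta t\le8\beta t\|z\|$. Taking the real part of the inner product with $z$, we find
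$$(1-|\kappa|)\|Bz\|^2\le(3\beta+8\beta t)\|z\|^2.$$
Thus $\|Bz\|\le3\sqrt\beta\,\|z\|$. Applying $(\zeta-J)^{-1}$ and Step 1 now yields
$$\|z\|\le(6\beta|\kappa|+8\beta t)\Lambda\|z\|\le17\beta^{3/2}e^{-7\beta}\|z\|<\|z\|.$$
This is impossible. ∎

**Proof of Theorem 4.** The algorithm searches a net in a small spectral subspace, in the manner of subspace enumeration [2].

*The feasible set.* By (3), the available matrices are $X=t_0I+\Phi(M)$ with $t_0>0$. Here $M=\rho\int yy^Td\mu\succeq0$, and $\Phi$ is an explicit rational linear map that preserves positive semidefiniteness. Every pair $(t_0,M)$ is realized by $\rho=t_0$ and $\mu=\delta_0\otimes\mathcal N(0,M/t_0)$.

We discard the linear subspace $\{y:q'(y)=0\}$, which does not affect $X$. Then $\operatorname{tr}\Phi(M)=\operatorname{tr}(GM)$ for a rational matrix $G\succ0$.

*Normalization.* By Theorem 2, $\alpha^*\in[\sigma_1/\sqrt2,\,2n\sigma_1]$. We can therefore list $O(\log n)$ powers of two, one of which satisfies $\alpha^*/2\le a<\alpha^*$. Multiplying $D$ by $n/a$ and $\rho$ by $a/n$ multiplies $J$ by $n/a$. For the correct $a$, the rescaled problem has an available $X$ of rate at least $n$. By (1), $\operatorname{tr}X\le2$.

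*Dimension reduction.* Put $t=2^{-73\beta}\le e^{-50\beta}$ and $k=(70/t^2)^2$. If $k\ge n$, let $P=I$. Otherwise, Theorem 1 gives
$$\sigma_{k+1}\ge n\tan\frac{(k+1)\pi}{4n}\ge\frac k2.$$
The $k$ leading eigenvectors of $A$, computed to polynomially many bits, then define a rank $k$ orthogonal projection $P$ with $\|P^\perp AP^\perp\|\le5/k^2$.

The symmetric matrix $I-xX+x^2A$ equals $I$ at $x=0$ and is nonsingular for $0\le x<n$. It is therefore positive definite on this interval. Taking $x=k$ gives $X\preceq I/k+kA$, so $\|P^\perp XP^\perp\|\le6/k$. Since $0\preceq X\preceq2I$,
$$\|X-PXP\|\le2\|XP^\perp\|\le2\sqrt{12/k}\le t^2/10.$$

*Enumeration.* Take a $(t^2/10)$-net of the symmetric matrices of norm at most $2$ that are supported on the range of $P$. An entrywise grid has size at most
$$\big(O(k/t^2)\big)^{k^2}=\exp(e^{O(\beta)}).$$
For each net point $Y$, minimize $\|X'-Y\|$ to within $t^2/10$ over
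$$X'=t_0I+\Phi(M),\qquad t_0\ge0,\quad M\succeq0,\quad nt_0+\operatorname{tr}(GM)\le2.$$
This convex body has inner and outer balls of polynomial bit length, so the ellipsoid method applies.

Some net point satisfies $\|X-Y\|\le2t^2/10$. For that point, $\|X'-X\|\le t^2/2$. The remaining $t^2/2$ absorbs rounding to rational feasible points. By Lemma 4, the available matrix $X'+tI$ has rate at least $\beta$.

*Selection.* Run through the values of $a$ in decreasing order. Return the first candidate $X'+tI$ whose rescaled rate exceeds $\beta/2$. This condition can be tested exactly in polynomial time by the Routh–Hurwitz criterion. The search stops no later than the correct value of $a$, so the returned penalty has rate at least
$$\frac\beta2\cdot\frac{\alpha^*}{2n}=\frac{\beta\alpha^*}{4n}$$
in the original problem. The total time is $\exp(e^{O(\beta)})\operatorname{poly}(L)$. ∎
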